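\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\LN}{L^{\mathrm{NS}}}
\newenvironment{sketch}{\begin{proof}[Proof sketch]\let\qed\relax}{\end{proof}}

\begin{document}
\title{Dual-Objective GANs at Any Discriminator Capacity:\\ Exact Conditions and Fast Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an $(\alpha_D,\alpha_G)$-GAN, the discriminator (D) and the generator (G) are trained with
different $\alpha$-losses. Welfert, Kurri, Otstot and Sankar gave sufficient conditions for the real
distribution to be the unique minimizer of G's objective when D has unlimited capacity. We find the
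necessary and sufficient conditions, for both the saturating and the non-saturating game. We then
remove the capacity assumption. In the saturating game, the real distribution is a minimizer for every
bounded discriminator class with a scalable output if and only if $\alpha_G\ge\alpha_D$. In the
non-saturating game with $\alpha_D\le1$ and a trainable output bias, G's objective is within constant
factors of D's neural net divergence. This includes the original non-saturating GAN. For finite
samples, we show that the additive estimation error bound previously stated for these GANs fails
whenever $\alpha_D\neq\alpha_G$, and we prove oracle inequalities in its place. For fixed architectures
and a realizable real distribution, they give the rate $(\log n)/n$ instead of $n^{-1/2}$ when
$\alpha_D\le\min\{1,\alpha_G\}$. Finally, we prove a minimax lower bound for every $\alpha$, which
matches the upper bound up to a logarithm for linear discriminators.
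\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} generative adversarial network (GAN) \cite{Goodfellow} learns a distribution $P_r$
on a space $\X$ through a game. A generator $G_\theta$ turns noise $Z\sim P_Z$ into a sample with law
$P_{G_\theta}$, and a discriminator $D_\omega:\X\to[0,1]$ estimates the probability that its input is
real. Kurri \emph{et al.}~\cite{Kurri21} score this estimate with $\alpha$-loss \cite{Sypherd},
\[
\ell_\alpha(1,\hat y)=\ell_\alpha(0,1-\hat y)=\frac{\alpha}{\alpha-1}\bigl(1-\hat y^{1-1/\alpha}\bigr),
\qquad\alpha\in(0,\infty],
\]
defined by continuity at $\alpha=1$ and $\alpha=\infty$. The associated value function is
\[
V_\alpha(\theta,\omega)=-\E_{X\sim P_r}[\ell_\alpha(1,D_\omega(X))]
-\E_{X\sim P_{G_\theta}}[\ell_\alpha(0,D_\omega(X))].
\]
To stabilize training, Welfert \emph{et al.}~\cite{WelfertISIT,Welfert} give each player its own
parameter. In their $(\alpha_D,\alpha_G)$-GAN, D maximizes $V_{\alpha_D}$. Against D's best response, G
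minimizes either $V_{\alpha_G}$ (the \emph{saturating} game) or
$\E_{X\sim P_{G_\theta}}[\ell_{\alpha_G}(1,D_\omega(X))]$ (the \emph{non-saturating}, or NS, game).

These games are not zero-sum, so it must be proved that G is rewarded for producing $P_r$. The central
results of \cite{Welfert}, Theorems~10 and~11, show that $P_{G_\theta}=P_r$ is the unique minimizer if
\begin{align}
\text{saturating:}\quad&\Bigl(\alpha_D\le1,\ \alpha_G>\tfrac{\alpha_D}{\alpha_D+1}\Bigr)
\ \text{ or }\ \Bigl(\alpha_D>1,\ \tfrac{\alpha_D}{2}<\alpha_G\le\alpha_D\Bigr),\label{eq:oldsat}\\
\text{NS:}\quad&\tfrac1{\alpha_D}+\tfrac1{\alpha_G}>1.\label{eq:oldns}
\end{align}
The proofs substitute the unrestricted optimal discriminator into G's objective and recognize an
$f$-divergence. This leaves two questions. Are the conditions necessary? And what happens when D is a
finite network, which in general cannot represent that optimal discriminator?

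\subsection{Our Contributions}
\noindent\textbf{Optimal strategies:}
\begin{itemize}
\item We replace \eqref{eq:oldsat} and \eqref{eq:oldns} by necessary and sufficient conditions
(Theorem~\ref{thm:exact}). Both regions become strictly larger.
\item We show that the saturating guarantee extends to all scalable discriminator classes exactly when
$\alpha_G\ge\alpha_D$ (Theorem~\ref{thm:sat}). No densities, convexity of the class, or approximation
of the optimal discriminator are required.
\item We prove a corresponding guarantee for the NS game for all $\alpha_D\le1$ and all $\alpha_G$
(Theorem~\ref{thm:ns}).
\end{itemize}
\noindent\textbf{Generalization and estimation:}
\begin{itemize}
\item We give a counterexample to the estimation error bound in \cite[Theorem~13]{Welfert} for every
$\alpha_D\ne\alpha_G$ (Proposition~\ref{prop:counter}).
\item We prove generalization bounds and oracle inequalities with fast rates
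(Theorem~\ref{thm:upper}). Generalization of dual-objective GANs is posed as a problem in
\cite{Welfert}.
\item We prove a minimax lower bound for all $\alpha$ (Theorem~\ref{thm:lower}), whereas
\cite[Theorem~9]{Welfert} treats $\alpha=\infty$. We also answer negatively the question, asked there,
of whether the neural net divergence is a semi-metric for $\alpha<\infty$ (Remark~\ref{rem:metric}).
\end{itemize}

\subsection{Related Work}
The closest work is \cite{Welfert}, which builds on \cite{Kurri21,Kurri22,WelfertISIT}; we use the
numbering of its October 2023 arXiv version. Veiner \emph{et al.}~\cite{Veiner} identify a family of
generator objectives with Jensen-type divergences, and Shannon \emph{et al.}~\cite{Shannon} interpret
NS training as approximate $f$-divergence minimization. These analyses also rest on the unrestricted
optimal discriminator.

Restricted discriminators are better understood for zero-sum GANs. Arora \emph{et al.}~\cite{Arora}
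introduced the neural net divergence. Liu \emph{et al.}~\cite{Liu} and Zhang \emph{et al.}~\cite{Zhang}
related it to moment matching, and Ji \emph{et al.}~\cite{Ji} bounded the estimation error in the neural
net distance. For Lipschitz discriminators, Kunkel and Trabs \cite[Theorems~3.1 and~3.2]{Kunkel}
compare the vanilla GAN value with an $L^2$-penalized integral probability metric (IPM) and deduce a
quadratic lower bound. Our Lemma~\ref{lem:proxy} is a version of that idea. Puchkin
\emph{et al.}~\cite{Puchkin} obtain fast rates for the zero-sum vanilla GAN in Jensen--Shannon
divergence, assuming densities and with a discriminator approximation term. Our rates concern
non-zero-sum games and are measured in G's own objective. Their proof uses the quadratic offset device
of Liang \emph{et al.}~\cite{Offset}, and our lower bound uses a hypercube in the manner of Assouad
\cite{Tsybakov}.

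Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:opt} treats optimal strategies,
Section~\ref{sec:est} treats finite samples, and Section~\ref{sec:ill} gives examples. Complete proofs
are in Appendices~\ref{app:exact}--\ref{app:lower}.

\section{Preliminaries: Losses and Discriminator Classes}\label{sec:prelim}
\subsection{Background on $\alpha$-Loss}
Throughout, $a=1/\alpha_D$ and $b=1/\alpha_G$, so that $a,b\in[0,\infty)$. We write $Ph$ for
$\int h\,dP$. We represent D by its logit $f$, so $D=\sigma(f)$ with $\sigma(t)=1/(1+e^{-t})$. For
$c=1/\alpha$, define
\begin{equation}\label{eq:phi}
\phi_c(t)=2^{2-c}\bigl[\ell_\alpha(1,\tfrac12)-\ell_\alpha(1,\sigma(t))\bigr]
=\frac{2}{1-c}\bigl[(2\sigma(t))^{1-c}-1\bigr],
\end{equation}
with $\phi_1(t)=2\log(2\sigma(t))$. Put $\tau=\tanh(t/2)$, so that $2\sigma(\pm t)=1\pm\tau$. Direct
differentiation gives
\begin{align}
\phi_c'(t)&=(1+\tau)^{1-c}(1-\tau)=e^{-ct/2}\cosh^{c-2}(t/2),\label{eq:d1}\\
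\phi_c''(t)&=-\tfrac12(1-\tau)(c-1+e^t)\,\phi_c'(t),\label{eq:d2}\\
\phi_c(t)&=t-ct^2/4+O(t^3)\qquad(t\to0).\label{eq:taylor}
\end{align}
By \eqref{eq:d1}, $\phi_c'(t)$ strictly decreases in $c$ for $t>0$ and strictly increases in $c$ for
$t<0$. Also $\phi_c'(-t)=e^{ct}\phi_c'(t)$. Integrating from $0$, we get, for $t\neq0$,
\begin{gather}
\phi_c(t)\text{ is strictly decreasing in }c,\qquad\phi_c(t)\le\phi_0(t)=2\tau,\label{eq:mono}\\
\phi_c(t)+\phi_c(-t)<0\quad\text{if }c>0\quad(\text{also for }t=\infty).\label{eq:even}
\end{gather}
For a real distribution $P$ and a generated distribution $Q$, let
\[
U_c(f)=U_c(f;P,Q)=P\phi_c(f)+Q\phi_c(-f).
\]
This is $V_\alpha$ up to a positive factor and an additive constant.

\subsection{Background on Discriminator Classes}
Given a class $\F$ of logits, a \emph{best response} $f_{P,Q}$ is a maximizer of $U_a$ over $\F$. We
assume that one exists, as it does for continuous networks with compact parameter sets. Ties are broken
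by an arbitrary fixed rule, except that $f_{P,P}=0$; for $a>0$, \eqref{eq:even} forces this choice
almost everywhere. Up to the same normalization, G's two objectives are
\[
L(P,Q)=U_b(f_{P,Q};P,Q),\qquad \LN(P,Q)=-Q\phi_b(f_{P,Q}).
\]
Both vanish at $Q=P$. We compare them with the neural net divergence and the IPM,
\[
d_c(P,Q)=\sup_{f\in\F}U_c(f;P,Q),\qquad \gamma_\F(P,Q)=\sup_{f\in\F}|Pf-Qf|.
\]

\begin{definition}
A nonempty class $\F$ of measurable functions $\X\to[-B,B]$ is \emph{scalable with bound $B$} if
$sf\in\F$ for all $f\in\F$ and $s\in[-1,1]$. It has a \emph{free bias} if
$\F=\{g+\beta:g\in\F_0,\ |\beta|\le B/2\}$ for a class $\F_0$ that is scalable with bound $B/2$.
\end{definition}

Norm-bounded networks with bounded inputs and a linear last layer are scalable, whatever their width
and depth. In particular, this holds for the networks in the estimation results of \cite{Welfert}. We
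write $g\lesssim h$ if $g\le Ch$ for a constant $C$ depending only on $(\alpha_D,\alpha_G,B)$, and
$g\asymp h$ if also $h\lesssim g$. Some results use the condition
\begin{equation}\label{eq:C}
\alpha_D(1-e^{-B})<1,
\end{equation}
which holds for every $B$ when $\alpha_D\le1$. By \eqref{eq:d2}, it says that $\phi_a''<0$ on $[-B,B]$.

\section{Optimal Strategies for Dual-objective GANs}\label{sec:opt}
\subsection{Discriminators of Unlimited Capacity}
Let $P,Q$ have densities $p,q$ with respect to a common measure. If D is unrestricted, its best
response is $p^{\alpha_D}/(p^{\alpha_D}+q^{\alpha_D})$ \cite[Theorem~10]{Welfert}. Equivalently,
\begin{equation}\label{eq:bayes}
f_{P,Q}=a^{-1}\log(p/q)\in[-\infty,\infty].
\end{equation}
For $a=0$, this means $+\infty$, $0$ or $-\infty$ according to the sign of $p-q$. We use
$0\cdot\infty=0$.

\begin{theorem}\label{thm:exact}
Let $\X\subset\mathbb R^d$ have at least two points, and let D play \eqref{eq:bayes}.
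\begin{itemize}
\item[(a)] $L(P,Q)>0$ for all $P\ne Q$ if and only if
\[
\alpha_G\ge\max\Bigl\{\frac{\alpha_D}{2},\frac{\alpha_D}{\alpha_D+1}\Bigr\}
\quad\text{and}\quad(\alpha_D,\alpha_G)\ne(1,\tfrac12).
\]
\item[(b)] $\LN(P,Q)>0$ for all $P\ne Q$ if and only if $\ 2/\alpha_D+1/\alpha_G\ge1$.
\end{itemize}
\end{theorem}
\begin{sketch}
Each objective integrates a function of the likelihood ratio. That function need not be convex: it
only has to lie above its tangent at $1$. We determine when it does, and use two-point distributions
otherwise. See Appendix~\ref{app:exact}.
\end{sketch}

Part (a) adds to \eqref{eq:oldsat} the whole region $1<\alpha_D<\alpha_G$, together with the lower
boundary except for one point. On the diagonal, part (b) extends the range $\alpha<2$ of
\eqref{eq:oldns} to $\alpha\le3$.

\subsection{Discriminators of Arbitrary Capacity}
For a restricted class there is no formula for the best response, and G's objective is in general not
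an $f$-divergence. An exact answer is nevertheless available.

\begin{theorem}\label{thm:sat}
Let $(\alpha_D,\alpha_G)\in(0,\infty]^2$.
\begin{itemize}
\item[(a)] If $\alpha_G\ge\alpha_D$, then for every scalable class $\F$ with bound $B$ and all $P,Q$,
\[
L(P,Q)\ge d_a(P,Q)\gtrsim\gamma_\F(P,Q)^2 .
\]
\item[(b)] If \eqref{eq:C} holds as well, then $L(P,Q)\asymp d_a(P,Q)$.
\item[(c)] If $\alpha_G<\alpha_D$, there are distributions $P,Q$ on a compact interval such that, for
$\F=\{x\mapsto wx:|w|\le1\}$, the best response is unique and $L(P,Q)<0=L(P,P)$. The same holds after
adding to $\F$ all measurable functions of sufficiently small supremum norm.
\end{itemize}
Hence $Q=P$ minimizes $L(P,\cdot)$ for every $P$ and every scalable class if and only if
$\alpha_G\ge\alpha_D$.
\end{theorem}
\begin{sketch}
Part (a) follows from the ordering \eqref{eq:mono}. Part (b) uses the fact that D cannot gain by
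shrinking its logit. In (c), most points are classified correctly with a small margin, while a rare
outlier is misclassified. We tune the outlier so that the trade is profitable under D's loss and
unprofitable under G's. See Appendix~\ref{app:sat}.
\end{sketch}

The NS objective contains no expectation over real data, so no pointwise ordering of losses can control
it. The missing information comes from optimality of the output bias.

\begin{theorem}\label{thm:ns}
Let $\alpha_D\le1$ and $\alpha_G\in(0,\infty]$. For every scalable class $\F$ with bound $B$ and a free
bias, and for all $P,Q$,
\[
\LN(P,Q)\asymp d_a(P,Q)\gtrsim\gamma_\F(P,Q)^2 .
\]
\end{theorem}
\begin{sketch}
We combine D's first-order conditions for bias and scale along the direction $1+af/2$. This expresses
$\LN$ as a sum of three nonnegative terms, each comparable to a term in a similar expression for $d_a$.
See Appendix~\ref{app:ns}.
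\end{sketch}

\begin{remark}
Under Theorem~\ref{thm:sat}(a) or Theorem~\ref{thm:ns}, $P$ is the \emph{unique} minimizer as soon as
$\gamma_\F$ separates distributions. On a compact metric space, it suffices that the linear span of
$\F$ be dense in the continuous functions, a mild condition emphasized in \cite{Zhang}. The last
sentence of Theorem~\ref{thm:sat}(c) shows that separation does not help when $\alpha_G<\alpha_D$.
\end{remark}

\section{Generalization and Estimation Error Bounds}\label{sec:est}
Let $X_1,\dots,X_n\sim P_r$ and $Z_1,\dots,Z_m\sim P_Z$ be i.i.d.\ samples, and let
$\G=\{G_\theta\}_{\theta\in\Theta}$ consist of maps into $\X$. Denote the empirical distributions of
the $X_i$ and the $G_\theta(Z_j)$ by $\hat P_r$ and $\hat P_{G_\theta}$. Set
\[
\mathcal L(\theta)=L(P_r,P_{G_\theta}),\qquad\hat{\mathcal L}(\theta)=L(\hat P_r,\hat P_{G_\theta}),
\]
with $\LN$ in place of $L$ for the NS game. Training returns $\hat\theta$ with
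$\hat{\mathcal L}(\hat\theta)\le\inf_\theta\hat{\mathcal L}(\theta)+\eta$, where $\eta\ge0$. Up to our
normalization, the estimation error of \cite{Welfert} is
$\mathcal L(\hat\theta)-\inf_\theta\mathcal L(\theta)$ with $\eta=0$.

\subsection{Failure of Additive Bounds}
For the saturating game with norm-bounded networks, \cite[Theorem~13]{Welfert} states that this error
is $O(n^{-1/2}+m^{-1/2})$ with high probability. Its proof treats $\hat\theta$ as a minimizer against
the \emph{population} best responses, although $\hat\theta$ is defined using the empirical ones. The
gap cannot be closed.

\begin{proposition}\label{prop:counter}
Let $\alpha_D\ne\alpha_G$. There are norm-bounded two-layer ReLU discriminators with a tie-breaking
rule, norm-bounded linear generators, distributions $P_r$ and $P_Z$, and $\Delta>0$ such that, in the
saturating game with $\eta=0$ and any $m$,
\[
\liminf_{n\to\infty}\mathbb P\Bigl\{\mathcal L(\hat\theta)-\inf_\theta\mathcal L(\theta)\ge\Delta\Bigr\}
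\ge\frac12 .
\]
\end{proposition}
\begin{sketch}
The minimum of $\mathcal L$ lies where D switches between two responses that G values differently.
Thus $\mathcal L$ jumps there, and sampling noise puts $\hat\theta$ on the wrong side half of the time.
See Appendix~\ref{app:counter}.
\end{sketch}

\subsection{Oracle Inequalities}
Fix $\delta\in(0,1)$. For a function class $\mathcal H$ and an i.i.d.\ sample $Y_1,\dots,Y_n$, let
$\mathcal R_n(\mathcal H)=\E\sup_h|n^{-1}\sum_i\epsilon_ih(Y_i)|$, where the $\epsilon_i$ are
independent uniform signs. Let $N_n(\mathcal H)\le\infty$ be the least size of a subset of
$\mathcal H$ that is a $1/n$-net in supremum norm. We assume that all suprema are measurable, and put
\[
s_n(\mathcal H)=\mathcal R_n(\mathcal H)+\sqrt{\frac{\log(2/\delta)}{n}},\qquad
r_n(\mathcal H)=\min\Bigl\{s_n(\mathcal H),\ \frac{\log(2N_n(\mathcal H)/\delta)}{n}\Bigr\}.
\]

\begin{theorem}\label{thm:upper}
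Let $\F$ be scalable with bound $B$. Each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] In the saturating game with $\alpha_G\ge\alpha_D$,
\[
d_a(P_r,P_{G_{\hat\theta}})-\inf_\theta d_b(P_r,P_{G_\theta})-\eta\lesssim s_n(\F)+s_m(\F\circ\G).
\]
\item[(b)] Assume the hypotheses of Theorem~\ref{thm:sat}(b) in the saturating game, or those of
Theorem~\ref{thm:ns} in the NS game. Let $r=r_n(\F)+r_m(\F\circ\G)$. Then, simultaneously for all
$\theta$,
\begin{equation}\label{eq:gen}
\mathcal L(\theta)\lesssim\hat{\mathcal L}(\theta)+r,\qquad
\hat{\mathcal L}(\theta)\lesssim\mathcal L(\theta)+r,
\end{equation}
and consequently
\begin{equation}\label{eq:oracle}
\gamma_\F(P_r,P_{G_{\hat\theta}})^2\lesssim\mathcal L(\hat\theta)
\lesssim\inf_\theta\mathcal L(\theta)+\eta+r .
\end{equation}
\end{itemize}
\end{theorem}
\begin{sketch}
Theorems~\ref{thm:sat} and~\ref{thm:ns} apply to empirical distributions too. We may therefore pass
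from G's discontinuous objective to a supremum over $\F$, which is stable under sampling. In (b), the
negative quadratic term in that supremum absorbs the variance. See Appendix~\ref{app:upper}.
\end{sketch}

Suppose D and G have $n_d$ and $n_g$ bounded parameters, and that $f$ and $f\circ G_\theta$ are
Lipschitz in these parameters in supremum norm, as for the networks of \cite{Welfert}. Volumetric
covering gives
\[
r=O\Bigl(\frac{n_d\log n+\log(1/\delta)}{n}+\frac{(n_d+n_g)\log m+\log(1/\delta)}{m}\Bigr).
\]
If G can represent $P_r$ and $\eta=0$, then $\inf_\theta\mathcal L(\theta)=0$, and \eqref{eq:oracle}
bounds the estimation error itself at this rate. In that case it also improves the
$n^{-1/2}+m^{-1/2}$ rate of \cite[Theorem~8]{Welfert} for single-objective $\alpha$-GANs with
$\alpha\le1$. Without realizability, Proposition~\ref{prop:counter} shows that the factor multiplying
$\inf_\theta\mathcal L(\theta)$ cannot in general be $1$.

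\subsection{Minimax Lower Bound}
\begin{theorem}\label{thm:lower}
Let $\X$ be the unit ball of $\mathbb R^d$. Let $\F$ be scalable with bound $B$ and contain
$x\mapsto\langle w,x\rangle$ for all $\|w\|_2\le W$, where $W>0$. For every $\alpha_D\in(0,\infty]$
there is $c_0=c_0(\alpha_D,B,W)>0$ such that every possibly randomized estimator $\hat Q$, mapping $n$
samples from $P$ to a distribution on $\X$, satisfies
\[
\sup_P\E\,d_a(P,\hat Q)\ge c_0\min\Bigl\{\frac dn,\frac1{\sqrt n}\Bigr\}.
\]
\end{theorem}
\begin{sketch}
We draw $P$ from a hypercube of distributions and use the error of the posterior mean as a linear
discriminator. No triangle inequality is needed. See Appendix~\ref{app:lower}.
\end{sketch}

The bound transfers to $L$ and $\LN$ under Theorems~\ref{thm:sat}(a) and~\ref{thm:ns}. It applies to
ReLU networks of width at least two, since $t=t_+-(-t)_+$. For linear discriminators and fixed
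$\delta$, we have $r_n(\F)=O(\min\{d\log n/n,\ n^{-1/2}\})$. Thus both branches of $r_n$ are needed,
and the term $r_n(\F)$ in \eqref{eq:oracle} is optimal for this class up to a logarithm.

\begin{remark}\label{rem:metric}
If $\alpha_D<\infty$ and the scalable class $\F$ contains a nonconstant function, then $d_a$ violates
the triangle inequality. Indeed, take $x_0,x_1$ separated by $\F$, and put
$P_s=(1-s)\delta_{x_0}+s\delta_{x_1}$ for $s\in[\frac13,\frac23]$. By \eqref{eq:taylor} and
\eqref{eq:even}, $-\phi_a(t)-\phi_a(-t)\gtrsim t^2$ on $[-B,B]$. For $p,q\in[\frac13,\frac23]$,
completing the square gives
\[
p\phi_a(t)+q\phi_a(-t)=(p-q)\phi_a(t)+q\bigl(\phi_a(t)+\phi_a(-t)\bigr)\lesssim(p-q)^2 .
\]
Hence $d_a(P_s,P_{s'})\lesssim(s-s')^2$. The triangle inequality along ever finer partitions would
force $d_a(P_{1/3},P_{2/3})=0$, contradicting $d_a\gtrsim\gamma_\F^2$.
\end{remark}

\section{Illustration of Results}\label{sec:ill}
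The two capacity regimes differ already near the vanilla GAN. The saturating $(1,0.9)$-GAN satisfies
\eqref{eq:oldsat}, yet against a logistic regression discriminator it can strictly prefer a wrong
distribution to the real one. Conversely, the saturating $(2,3)$-GAN violates \eqref{eq:oldsat}, yet
the real distribution is a minimizer for every scalable class.

The image experiments in \cite{Welfert} use the NS game with $0.6\le\alpha_D\le1$ and $\alpha_G=1$.
Theorem~\ref{thm:ns} covers all of these parameter values. Its bias hypothesis cannot be dropped. For
$P=\delta_2$, $Q=\delta_1$ and $f(x)=wx$ with $|w|\le1$, D maximizes $\phi_a(2w)+\phi_a(-w)$, which is
concave for $a\ge1$ and has slope $1$ at $0$. So the best response has $w>0$, and
$\LN(P,Q)=-\phi_b(w)<0$.

\section{Conclusion}
We have determined exactly when an $(\alpha_D,\alpha_G)$-GAN with an unrestricted discriminator singles
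out the real distribution. For restricted discriminators, $\alpha_G\ge\alpha_D$ is the exact condition
for the real distribution to be a minimizer in the saturating game, and $\alpha_D\le1$ suffices in the
NS game with a free bias. Three limitations remain. We do not determine the NS region for restricted
discriminators when $\alpha_D>1$. Our comparison constants may grow exponentially with $B$. Finally,
the results concern optimizers of the objectives, and do not address convergence of gradient-based
training.

\appendices
\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Since $\phi_b\le2$, all integrals below are well defined in the extended reals.

\subsection{Saturating Game}
The stated condition reads $a\ge a_0:=\max\{b/2,\,b-1\}$ and $(a,b)\ne(1,2)$. We have
$L(P,Q)=\int J(p,q)$, where $J(p,q)=p\phi_b(t)+q\phi_b(-t)$ and $t$ is given by \eqref{eq:bayes}. The
function $J$ is symmetric and positively homogeneous, with $J(p,p)=0$ and $J(p,0)>0$ for $p>0$. For
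the two-point distributions $P=(p,1-p)$ and $Q=(1-p,p)$, we get $L=2J(p,1-p)$. Therefore $L>0$ for all
$P\ne Q$ if and only if $J(p,q)>0$ for all $p>q>0$.

If $a=0$, then $J(p,q)=p\phi_b(\infty)+q\phi_b(-\infty)$ for $p>q$. For $b=0$ this equals $2(p-q)>0$.
For $b>0$ it is negative when $p/q$ is near $1$, by \eqref{eq:even}. This agrees with the stated
condition.

If $a>0$, we must decide whether
\[
j_a(t):=e^{at}\phi_b(t)+\phi_b(-t)>0\quad\text{for all }t>0 .
\]
\emph{Sufficiency.} For $b\le2$ we have $a_0=b/2$, and \eqref{eq:d1} gives
\begin{align*}
j_{a_0}(t)&=\int_0^t\bigl(e^{a_0(t-s)}-e^{a_0s}\bigr)\cosh^{b-2}\tfrac s2\,ds\\
&=\int_0^{t/2}\bigl(e^{a_0(t-s)}-e^{a_0s}\bigr)
\bigl(\cosh^{b-2}\tfrac s2-\cosh^{b-2}\tfrac{t-s}2\bigr)\,ds .
\end{align*}
This is positive for $0<b<2$ and zero for $b\in\{0,2\}$. For $b>2$ we have $a_0=b-1>1$, and
\eqref{eq:phi} gives
\[
j_{a_0}(t)=\frac2{a_0}\Bigl[e^{a_0t}+1-2\Bigl(\frac{1+e^t}2\Bigr)^{a_0}\Bigr]>0
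\]
by strict convexity of $x^{a_0}$. Now $j_a(t)$ is strictly increasing in $a$, and when $b\in\{0,2\}$
our assumptions give $a>a_0$. Hence $j_a(t)>0$ in all cases.

\emph{Necessity.} If $a<b/2$, then $j_a(t)=(a-b/2)t^2+O(t^3)<0$ for small $t$. If $a<b-1$, then
$j_a(t)\to-\infty$, since $\phi_b(t)\le2$ while $-\phi_b(-t)$ has order $e^{(b-1)t}$. If $(a,b)=(1,2)$,
then $j_a\equiv0$, as shown above.

\subsection{Non-saturating Game}
The stated condition reads $2a+b\ge1$. By \eqref{eq:phi}, $-\phi_b(-\infty)$ equals $2/(1-b)$ for
$b<1$ and $+\infty$ for $b\ge1$.

\emph{Necessity.} Suppose $2a+b<1$, and take $P=(1,0)$ and $Q=(1-\varepsilon,\varepsilon)$. For $a>0$,
\[
\LN=-(1-\varepsilon)\phi_b\Bigl(\frac{-\log(1-\varepsilon)}a\Bigr)+\frac{2\varepsilon}{1-b}
=\varepsilon\Bigl(\frac2{1-b}-\frac1a\Bigr)+O(\varepsilon^2),
\]
which is negative for small $\varepsilon$. For $a=0$, $\LN\to-\phi_b(\infty)<0$ as $\varepsilon\to0$.

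\emph{Sufficiency.} Let $2a+b\ge1$ and $P\ne Q$. If $a=0$, then $b\ge1$ and $Q(p<q)>0$, so
$\LN=+\infty$. For $a>0$, put $k(t)=(e^{at}-1)/a-\phi_b(t)$. Adding $\int(p-q)/a=0$ to $\LN$ gives
\begin{equation}\label{eq:nsk}
\LN(P,Q)=\int_{\{q>0\}}q\,k(f_{P,Q})+\frac{P(q=0)}a .
\end{equation}
We have $k(0)=0$. For $t>0$, $\phi_b'(t)<1$, so $k(t)>0$. In general, $k'(t)$ has the sign of
\[
\lambda(t)=(a+b/2)t+(2-b)\log\cosh(t/2).
\]
If $b\ge2$, then $\lambda<0$ on $(-\infty,0)$. If $b<2$, then $\lambda$ is convex with $\lambda(0)=0$
and $\lambda'(0)>0$. In either case, on $(-\infty,0]$ the function $k$ is decreasing, or increasing and
then decreasing. So $k\ge\min\{k(-\infty),0\}$ there. The condition $2a+b\ge1$ says that
$k(-\infty)\ge0$. Thus $k\ge0$ everywhere. Since $\{p>q\}$ has positive measure, \eqref{eq:nsk} is
positive.\hfill$\square$

\section{Proof of Theorem~\ref{thm:sat}}\label{app:sat}
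Write $M(f)=Pf^2+Qf^2$. For $\kappa>0$, define
\[
H_\kappa(P,Q)=\sup_{f\in\F}\{Pf-Qf-\kappa M(f)\}.
\]
By \eqref{eq:taylor} and compactness, there is $\kappa_1=\kappa_1(a,B)\ge1/(2B)$ such that
\begin{equation}\label{eq:kappa}
\phi_a(t)\ge t-\kappa_1t^2\quad\text{on }[-B,B].
\end{equation}

\begin{lemma}\label{lem:proxy}
Let $\F$ be scalable with bound $B$. For $0<\kappa'\le\kappa$, we have
$H_\kappa\le H_{\kappa'}\le(\kappa/\kappa')H_\kappa$. Moreover,
$d_a\ge H_{\kappa_1}\ge\gamma_\F^2/(8\kappa_1B^2)$. Under \eqref{eq:C}, $d_a\asymp H_1$.
\end{lemma}
\begin{proof}
Clearly $H_\kappa\le H_{\kappa'}$. Testing $H_\kappa$ with $(\kappa'/\kappa)f$ gives
$H_\kappa\ge(\kappa'/\kappa)H_{\kappa'}$. Inequality \eqref{eq:kappa} gives $d_a\ge H_{\kappa_1}$. For
$f\in\F$, the number $s=(Pf-Qf)/(4\kappa_1B^2)$ lies in $[-1,1]$. Testing with $sf$ and using
$M(f)\le2B^2$ gives $H_{\kappa_1}\ge(Pf-Qf)^2/(8\kappa_1B^2)$. Under \eqref{eq:C}, there is
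$\kappa_2>0$ with $\phi_a''\le-2\kappa_2$ on $[-B,B]$. Then $\phi_a(t)\le t-\kappa_2t^2$ there, so
$d_a\le H_{\kappa_2}$.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $\F$ be scalable with bound $B$, assume \eqref{eq:C}, and let $f$ be a best response. Then
\[
S(f):=P[f\phi_a'(f)]-Q[f\phi_a'(-f)]\ge0\qquad\text{and}\qquad d_a(P,Q)\asymp S(f)+M(f).
\]
\end{lemma}
\begin{proof}
The function $s\mapsto U_a(sf)$ is maximized over $[-1,1]$ at $s=1$, where its derivative is $S(f)$.
Hence $S(f)\ge0$. Put $\psi(t)=\phi_a(t)-t\phi_a'(t)=-\int_0^ts\phi_a''(s)\,ds$. By \eqref{eq:C},
$\psi(t)\asymp t^2$ on $[-B,B]$. Finally, $d_a=U_a(f)=S(f)+P\psi(f)+Q\psi(-f)$.
\end{proof}

\emph{Parts (a) and (b).} Let $f=f_{P,Q}$. Since $b\le a$, \eqref{eq:mono} gives
$L=U_b(f)\ge U_a(f)=d_a$, and Lemma~\ref{lem:proxy} completes (a). By \eqref{eq:taylor},
$\phi_b(t)-\phi_a(t)\lesssim t^2$ on $[-B,B]$. Hence $L-d_a\lesssim M(f)\lesssim d_a$ by
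Lemma~\ref{lem:scale}, which proves (b).

\emph{Part (c).} Let $b>a$. We first find $K,R>0$ such that $g(w)=Kw+\phi_a(-wR)$ satisfies
\begin{equation}\label{eq:KR}
g(w)<g(1)\ \text{ for }w\in[-1,1),\qquad g'(1)>0,\qquad K+\phi_b(-R)<0 .
\end{equation}

\noindent\textbf{Case 1:} $a\ge1$. As $R\to\infty$, $R\phi_a'(-R)=O(Re^{(a-1)R})$, while $-\phi_b(-R)$
has order $e^{(b-1)R}$. For large $R$, choose $K$ with $R\phi_a'(-R)<K<-\phi_b(-R)$. Since $\phi_a'$ is
decreasing, $g'>0$ on $[-1,1]$.

\noindent\textbf{Case 2:} $a=0$. By \eqref{eq:taylor}, for small $R$ we can choose $K$ with
$R<K<-\phi_b(-R)$. Since $\phi_0'\le1$, again $g'>0$.

\noindent\textbf{Case 3:} $0<a<1$. Let $\chi(r)=-\phi_a(-r)-r$, so that $\chi'(r)=\phi_a'(-r)-1$. The
function
\[
\log\phi_a'(-r)=ar/2+(a-2)\log\cosh(r/2)
\]
is strictly concave, vanishes at $0$ with positive slope, and tends to $-\infty$ as $r\to\infty$.
Hence, for some $r_0>0$, $\chi$ decreases on $(-\infty,0]$, increases on $[0,r_0]$, and then decreases.
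Also $\chi(0)=0$, and $\chi(r)\to-\infty$ because $\phi_a$ is bounded. So $\chi$ has a zero $R>r_0$,
with $\chi\ge0$ on $(-\infty,R]$ and $\chi'(R)<0$. By \eqref{eq:mono},
$R=-\phi_a(-R)<-\phi_b(-R)$. Choose $K$ strictly between these two values. Then
$g(w)=(K-R)w-\chi(wR)$ satisfies \eqref{eq:KR}.

Now let $P=(1-\varepsilon)\delta_{K\varepsilon}+\varepsilon\delta_{-R}$ on $\X=[-R,R]$, and let $Q$ be
its reflection about $0$. For $f_w(x)=wx$ and $c\in\{a,b\}$,
\[
\frac{U_c(f_w)}{2\varepsilon}=\frac{1-\varepsilon}{\varepsilon}\,\phi_c(wK\varepsilon)+\phi_c(-wR)
\longrightarrow Kw+\phi_c(-wR)\qquad(\varepsilon\to0).
\]
The convergence is uniform on $[-1,1]$, and so is that of the $w$-derivatives. Fix $w_0<1$ with $g'>0$
on $[w_0,1]$. By \eqref{eq:KR}, for small $\varepsilon$, $U_a(f_w)$ is strictly increasing on $[w_0,1]$
and smaller than $U_a(f_1)$ on $[-1,w_0]$, while $U_b(f_1)<0$. Thus $f_1$ is the unique best response
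and $L(P,Q)<0$.

Finally, $U_a(f_1)>U_a(0)=0$, whereas $U_a(h)\le2\phi_a(\|h\|_\infty)$ for any bounded $h$. Adding
functions of small enough supremum norm therefore leaves the best response unchanged.\hfill$\square$

\section{Proof of Theorem~\ref{thm:ns}}\label{app:ns}
Here $a\ge1$, so $\phi_a'$ is decreasing and \eqref{eq:C} holds. Define
\[
u(t)=1-\Bigl(1+\frac{at}2\Bigr)\phi_a'(t),\qquad
v(t)=\Bigl(1+\frac{at}2\Bigr)\phi_a'(-t)-1-a\phi_b(t).
\]

\begin{lemma}\label{lem:uv}
For $a\ge1$ and $b\ge0$, we have $u(t)\asymp t^2$ and $v(t)\asymp t^2$ on $[-B,B]$.
\end{lemma}
\begin{proof}
Write $y=t/2$ and $\tau=\tanh y$. If $1+ay\le0$, then $u\ge1$. If $1+ay>0$ and $y\ne0$, then
\eqref{eq:d1} gives
\[
\frac{du}{dy}=y\,\phi_a'(t)\Bigl[a^2-(a-2)(1+ay)\frac{\tau}{y}\Bigr].
\]
Here $0<(1+ay)\tau/y=\tau/y+a\tau\le1+a$. So the bracket is at least $a^2$ for $a\le2$, and at least
$a^2-(a-2)(a+1)=a+2$ for $a>2$. As $u(0)=0$, it follows that $u(t)>0$ for $t\ne0$, and that
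$u(t)=(a^2-a+2)t^2/8+O(t^3)$. Compactness gives $u\asymp t^2$.

Next let $A=\phi_a'(-t)=(1-\tau)^{1-a}(1+\tau)$. Convexity of $x^{1-a}$ gives
\[
A\ge\bigl(1+(a-1)\tau\bigr)(1+\tau)\ge1+a\tau .
\]
Since $y[(1-\tau)^{1-a}-1]\ge0$, we also have $yA\ge y(1+\tau)$. For $y\ge0$, the inequality
$y\ge\tau$ gives $y(1+\tau)\ge\tau+\tau^2$. For $y<0$, the inequality $|y|\le|\tau|/(1-\tau^2)$ gives
\[
y(1+\tau)\ge\frac{\tau}{1-\tau}=\tau+\frac{\tau^2}{1-\tau}\ge\tau+\frac{\tau^2}2 .
\]
Using $\phi_b(t)\le2\tau$ from \eqref{eq:mono}, we conclude that
\[
v(t)=A+ayA-1-a\phi_b(t)\ge a\tau^2/2\gtrsim t^2 .
\]
Since $v$ is smooth and nonnegative with $v(0)=0$, we have $v'(0)=0$, and so $v\lesssim t^2$.
\end{proof}

Let $f=g+\beta_0$ be a best response, with $g\in\F_0$ and $|\beta_0|\le B/2$. The derivative of
$\beta\mapsto U_a(g+\beta)$ is
\[
P\phi_a'(g+\beta)-Q\phi_a'(-g-\beta).
\]
At $\beta=B/2$ we have $g+\beta\ge0$, so $\phi_a'(g+\beta)\le1\le\phi_a'(-g-\beta)$ and the derivative
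is nonpositive. Likewise, it is nonnegative at $\beta=-B/2$. It therefore vanishes at the maximizer
$\beta_0$, even if $\beta_0$ is an endpoint:
\[
P\phi_a'(f)=Q\phi_a'(-f).
\]
Expanding $Pu(f)+Qv(f)$ and cancelling these two terms yields the identity
\[
a\,\LN(P,Q)=\frac a2\,S(f)+Pu(f)+Qv(f).
\]
By Lemmas~\ref{lem:scale} and~\ref{lem:uv}, $\LN\asymp S(f)+M(f)\asymp d_a$. Lemma~\ref{lem:proxy}
gives the remaining inequality.\hfill$\square$

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
Let $\X=[-1,1]$, $Z\equiv1$, and $G_\theta(z)=\theta z$ with $|\theta|\le\frac14$. Then
$P_{G_\theta}=\hat P_{G_\theta}=\delta_\theta$. The logits are $x\mapsto w(w'x)_+$ with $|w'|\le1$ and
$|w|\le B$, where $B>0$ will be small. Thus $\F$ consists of the functions $wx_+$ and $wx_-$ with
$|w|\le B$, where $x_-=(-x)_+$. Ties are resolved in favor of $wx_+$.

Let $P_\pi=\pi\delta_{x_1}+(1-\pi)\delta_{-x_2}$ and $P_r=P_p$, where
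\[
(p,x_1,x_2)=\begin{cases}(\frac34,\frac12,1),&b<a,\\[2pt](\frac12,1,\frac34),&b>a.\end{cases}
\]
In both cases $px_1-(1-p)x_2=\frac18$. The number $\nu=px_1^2+\frac1{64}-(1-p)x_2^2$ equals
$-\frac3{64}$ in the first case and $\frac{15}{64}$ in the second, so $(a-b)\nu<0$. We restrict
attention to $|\pi-p|\le\frac1{32}$, where
\begin{equation}\label{eq:margins}
\tfrac1{16}\le\pi x_1-(1-\pi)x_2\le\tfrac3{16},\qquad\pi x_1\ge\tfrac14+\tfrac1{16}.
\end{equation}
All $O(\cdot)$ terms below are uniform in $\pi$, $\theta$ and $w$.

\emph{Best responses.} Let $\theta\in[0,\frac14]$. Then
$U_a(wx_+)=\pi\phi_a(wx_1)+\phi_a(-w\theta)$ has $w$-derivative $\pi x_1-\theta+O(B)>0$. Also
$U_a(wx_-)=(1-\pi)\phi_a(wx_2)$ increases in $w$. So the best response is $Bx_+$ or $Bx_-$. Their
values under $U_c$ are
\[
A_c^+(\pi,\theta)=\pi\phi_c(Bx_1)+\phi_c(-B\theta),\qquad A_c^-(\pi)=(1-\pi)\phi_c(Bx_2).
\]
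For $\theta<0$, we have $U_a(wx_-)\le B\max\{(1-\pi)x_2,\frac14\}+O(B^2)$, while
$U_a(Bx_+)=B\pi x_1+O(B^2)$. By \eqref{eq:margins}, the best response is then $Bx_+$, and G's objective
is $A_b^+(\pi,0)$.

\emph{The switching point.} By \eqref{eq:taylor},
\begin{equation}\label{eq:switch}
A_c^+-A_c^-=B\bigl(\pi x_1-(1-\pi)x_2-\theta\bigr)
-\frac{cB^2}4\bigl(\pi x_1^2+\theta^2-(1-\pi)x_2^2\bigr)+O(B^3).
\end{equation}
The difference $A_a^+-A_a^-$ strictly increases in $\pi$ and strictly decreases in $\theta$. For small
$B$, \eqref{eq:margins} shows that it has a unique zero $\theta(\pi)\in(0,\frac14)$. This zero is
continuous and strictly increasing in $\pi$, and $\theta(p)=\frac18+O(B)$. Subtracting
\eqref{eq:switch} for $c=a$ from \eqref{eq:switch} for $c=b$ at $(p,\theta(p))$ gives
\[
-\Delta:=A_b^+(p,\theta(p))-A_b^-(p)=\tfrac14(a-b)\nu B^2+O(B^3).
\]
Fix $B$ so small that all of the above holds and $\Delta>0$.

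\emph{Conclusion.} G's objective $L(P_\pi,\delta_\theta)$ equals $A_b^+(\pi,\theta_+)$ for
$\theta\le\theta(\pi)$, and $A_b^-(\pi)$ for $\theta>\theta(\pi)$. The function $A_b^+$ strictly
decreases in $\theta$. By continuity, $A_b^+(\pi,\theta(\pi))<A_b^-(\pi)$ for $\pi$ in an open
neighborhood $I$ of $p$. For such $\pi$, the unique minimizer is $\theta(\pi)$.

Now $\hat P_r=P_{\hat p}$, where $n\hat p$ is binomial with parameters $n$ and $p$. By the central
limit theorem, $\mathbb P\{\hat p\in I,\ \hat p>p\}\to\frac12$. On this event,
$\hat\theta=\theta(\hat p)>\theta(p)$, so
$\mathcal L(\hat\theta)=A_b^-(p)=\inf_\theta\mathcal L(\theta)+\Delta$.

The tie rule serves only to make the minimum attained. Under the opposite rule, every sufficiently
accurate approximate minimizer exceeds $\theta(p)$ on the same event and has the same error.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
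Let $\hat\mu$ be the empirical distribution of $n$ i.i.d.\ draws from $\mu$, and let $\mathcal H$ be a
class of functions bounded by $B$. We use two standard inequalities \cite{BLM}.

First, let $\psi$ be $\Lambda$-Lipschitz on $[-B,B]$ with $\psi(0)=0$. By symmetrization, contraction
and bounded differences, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:rad}
\sup_{h\in\mathcal H}|\hat\mu\psi(h)-\mu\psi(h)|
\le4\Lambda\mathcal R_n(\mathcal H)+\Lambda B\sqrt{2x/n}.
\end{equation}
Second, if $|g|\le K$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bern}
|\hat\mu g-\mu g|\le\sqrt{2x\,\mu g^2/n}+2Kx/n .
\end{equation}
Below, a hat denotes evaluation at $(\hat P_r,\hat P_{G_\theta})$ instead of $(P_r,P_{G_\theta})$.

\emph{Part (a).} For $c\in\{a,b\}$, apply \eqref{eq:rad} with $x=\log(4/\delta)$ to $\phi_c$ on $\F$
and to $\phi_c(-\,\cdot)$ on $\F\circ\G$. With probability at least $1-\delta$, we get
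$|\hat d_c(\theta)-d_c(\theta)|\le\varepsilon$ for all $\theta$ and both $c$, where
$\varepsilon\lesssim s_n(\F)+s_m(\F\circ\G)$. Theorem~\ref{thm:sat}(a) and the definition of $d_b$
give $\hat d_a\le\hat{\mathcal L}\le\hat d_b$. Hence, for every $\theta$,
\[
d_a(\hat\theta)\le\hat{\mathcal L}(\hat\theta)+\varepsilon
\le\hat{\mathcal L}(\theta)+\eta+\varepsilon\le d_b(\theta)+\eta+2\varepsilon .
\]

\emph{Part (b).} Define
\[
\rho(\mathcal H)=\sup_{h\in\mathcal H}
\Bigl\{|\hat\mu h-\mu h|+|\hat\mu h^2-\mu h^2|-\tfrac12\mu h^2\Bigr\}.
\]
We claim that $\rho(\mathcal H)\lesssim r_n(\mathcal H)$ with probability at least $1-\delta/2$. The
two terms in the minimum defining $r_n$ are deterministic, so it suffices to prove each bound
separately.

The bound by $s_n$ follows from \eqref{eq:rad} with $\psi(t)=t$ and $\psi(t)=t^2$, and
$x=\log(4/\delta)$. For the other bound, take a $1/n$-net of size $N=N_n(\mathcal H)<\infty$ and put
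$x=\log(8N/\delta)$. Apply \eqref{eq:bern} to $h$ and $h^2$ for each $h$ in the net, using
$\mu h^4\le B^2\mu h^2$. With probability at least $1-\delta/2$, all these $h$ satisfy
\[
|\hat\mu h-\mu h|+|\hat\mu h^2-\mu h^2|
\le(1+B)\sqrt{\frac{2x\,\mu h^2}n}+\frac{2B(1+B)x}n
\le\frac{\mu h^2}2+\frac{3(1+B)^2x}n .
\]
Replacing any $h\in\mathcal H$ by a nearest net point changes the expression in braces by at most
$(2+5B)/n$. This proves the claim.

Thus, with probability at least $1-\delta$, $\rho:=\rho(\F)+\rho(\F\circ\G)\lesssim r$. For every $f$
and $\theta$, the empirical and population values of $P_rf-P_{G_\theta}f-M(f)$ differ by at most
$M(f)/2+\rho$, with $M(f)$ taken in the population. Taking suprema over $f$ gives
\[
H_{3/2}(\theta)-\rho\le\hat H_1(\theta)\le H_{1/2}(\theta)+\rho .
\]
By Lemma~\ref{lem:proxy}, $\frac23H_1-\rho\le\hat H_1\le2H_1+\rho$. The same lemma, together with
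Theorem~\ref{thm:sat}(b) or Theorem~\ref{thm:ns}, gives $\mathcal L\asymp H_1$ and
$\hat{\mathcal L}\asymp\hat H_1$. This proves \eqref{eq:gen}. Then, for every $\theta$,
\[
\mathcal L(\hat\theta)\lesssim\hat{\mathcal L}(\hat\theta)+r
\le\hat{\mathcal L}(\theta)+\eta+r\lesssim\mathcal L(\theta)+\eta+r .
\]
Since $\gamma_\F^2\lesssim d_a\lesssim\mathcal L$, we obtain \eqref{eq:oracle}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $k=\min\{d,\lfloor\sqrt n\rfloor\}$ and $\varepsilon=\frac12\sqrt{k/n}\le\frac12$. Draw $\xi$
uniformly from $\{-1,1\}^k$. With $e_j$ the standard basis vectors, draw the data from
\[
P_\xi(\{\pm e_j\})=\frac{1\pm\varepsilon\xi_j}{2k},\qquad j=1,\dots,k .
\]
Let $T_j=\sum_i\langle X_i,e_j\rangle$ and $\beta=\operatorname{artanh}\varepsilon\le4\varepsilon/3$.
The likelihood factorizes over $j$. So, given the data and the estimator's internal randomness, the
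$\xi_j$ are independent with means $\bar\xi_j=\tanh(\beta T_j)$. Since
$\E T_j^2\le n/k+n^2\varepsilon^2/k^2=5n/(4k)$,
\[
\E\bar\xi_j^{\,2}\le\beta^2\,\E T_j^2\le\frac{4k}{9n}\cdot\frac{5n}{4k}=\frac59 .
\]
Put $\zeta=\xi-\bar\xi$. Under the same conditioning, $\hat Q$ is fixed, and the $\zeta_j$ are
independent and centered with variances at most $1$. Moreover,
$\E[\zeta_j\xi_j]=1-\E\bar\xi_j^{\,2}\ge\frac49$.

With $\kappa_1$ from \eqref{eq:kappa}, let $\lambda=\min\{W,1/(9\kappa_1)\}$ and
\[
f(x)=\lambda\varepsilon\sum_{j\le k}\zeta_jx_j .
\]
Its weight vector has norm at most $2\lambda\varepsilon\sqrt k=\lambda k/\sqrt n\le W$, so $f\in\F$.
Because $\hat Q$ is supported on the unit ball, conditioning gives $\E[\hat Qf]=0$ and
$\E[\hat Qf^2]\le\lambda^2\varepsilon^2$. On the first $k$ coordinates, $P_\xi$ has mean
$\varepsilon\xi/k$ and second moment matrix $I_k/k$. Hence
$\E[P_\xi f]\ge\frac49\lambda\varepsilon^2$ and $\E[P_\xi f^2]\le\lambda^2\varepsilon^2$.

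The supremum defining $d_a(P_\xi,\hat Q)$ dominates the value at this random $f$. By \eqref{eq:kappa},
\[
\E\,d_a(P_\xi,\hat Q)\ge\tfrac49\lambda\varepsilon^2-2\kappa_1\lambda^2\varepsilon^2
\ge\tfrac29\lambda\varepsilon^2=\frac{\lambda k}{18n}
\ge\frac{\lambda}{36}\min\Bigl\{\frac dn,\frac1{\sqrt n}\Bigr\}.
\]
The supremum over $P$ is at least this average over $\xi$.\hfill$\square$

\end{document}
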